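\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\op}{{\rm op}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Pauli Masking and Jackknife Decoding for Least Squares\\ with a Black-Box Coordinate-wise Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sketch for least squares has the coordinate-wise guarantee if it estimates
a coordinate of the optimal solution $x^\star\in\R^d$ to within
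$\frac{\epsilon}{\sqrt d}\|Ax^\star-b\|_2\|A^\dagger\|_{\op}$. Song, Ye, Yin and
Zhang claimed this guarantee for every subspace embedding that preserves
fixed inner products. Song and Zhang showed that the argument uses one random
matrix twice and that the claim is false, and they designed a special sketch
instead. Fresh randomness is the usual cure for such a dependency, so we ask
how many independent draws of an \emph{arbitrary} sketch repair the general
claim.

We show that no constant number of draws does, and we find the exact
tradeoff. Consider all unbiased sketches whose inner-product variance and
subspace distortion match those of a Gaussian matrix up to a constant factor.
For every fixed $k$ and constant success probability, the number of rows
needed to decode a coordinate from $k$ independent draws of any such sketch is
\[
  \Theta\big(\epsilon^{-2}d+\epsilon^{-2/(k+1)}d^{1+1/(k+1)}\big).
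\]
A jackknife attains this count. The lower bound holds for every decoder, even
one that sees the sketching matrices. It uses a new sketch built from random
Pauli matrices, which are small on every fixed pair of vectors and yet commute
with constant probability. We also show that $O(\log(d/\delta))$ draws give
all coordinates at once with $O(\epsilon^{-2}d\log(d/\delta))$ rows in total.
With standard sketches this takes $\widetilde O(nd+\epsilon^{-2}d^\omega)$
time, compared with $\widetilde O(nd+\epsilon^{-2}d^4)$ for the sketch of Song
and Zhang.
\end{abstract}

\section{Introduction}

Sketching is one of the main ways to solve a tall least-squares problem
quickly or in small space. Given $A\in\R^{n\times d}$ and $b\in\R^n$, we keep
only $SA$ and $Sb$ for a random matrix $S\in\R^{m\times n}$, and we estimate
the minimizer $x^\star$ of $\|Ax-b\|_2$ from them. Since the work of
Sarl\'os~\cite{sar06}, the analysis has been modular. It uses two facts about
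$S$: that $S$ nearly preserves all norms in a fixed subspace, and that it
preserves a fixed inner product with variance $O(1/m)$. Gaussian matrices, the
subsampled randomized Hadamard transform (SRHT), CountSketch~\cite{ccfc02,cw17}
and OSNAP~\cite{nn13} all enter the theory of regression through these two
properties.

These properties control the objective value and the Euclidean error of the
solution. Price, Song and Woodruff~\cite{psw17} asked for more, namely that a
single coordinate carry only a $1/\sqrt d$ share of the Euclidean error. Song,
Ye, Yin and Zhang~\cite[Theorem~3.2]{syyz23} claimed that this too follows
from the preservation of subspaces and inner products. Song and
Zhang~\cite{sz26} observed that the proof tests $S$ on a vector computed from
$S$, and they gave a counterexample. They then obtained the guarantee for one
particular sketch, the balanced Gaussian-pooled transform.

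The counterexample of~\cite{sz26} leaves two ways to save the modular theory.
First, it defeats only the sketch-and-solve estimator. Its matrix is
invertible, so an algorithm that knows $S$ recovers the whole input. Second,
it concerns a single draw. When a proof uses the same randomness twice, one
expects that two or three independent copies will mend it.

In this work, we determine what can be gained in these two ways together. We
allow $k$ independent draws of the sketch and an arbitrary decoder. For
constant $\epsilon$, the row count that works for every sketch is of order
$d^{3/2}$ with one draw, $d^{4/3}$ with two, $d^{5/4}$ with three, and so on.
The lower bound comes from a sketch that we call the \emph{Pauli-masked
Gaussian transform}. It has the form
\[
  S:=G\,(M^{1/2}\otimes I_L),
\]
where $G$ is Gaussian and the mask $M$ is a small random perturbation of the
identity.

The idea is to hide a parity. A reader who sees $k$ bits of a uniformly random
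$(k+1)$-bit string learns nothing about its parity. We store such strings in
the spectrum of $A$, and the mask lets each draw read one bit of each string
along each direction. If the bits were read along the coordinate axes, the
sketch would distort those axes far too much. We therefore read them along the
eigenspaces of random Pauli matrices, which spreads the distortion over all
directions. With constant probability the Pauli matrices of all $k$ draws
commute, and then the draws behave exactly like $k$ reads.

\subsection{Main Result}

Throughout, $A$ has full column rank, $n>d$, and $0<\epsilon\leq1$. The letters
$C$ and $c_0$ denote large and small positive universal constants. For a
fixed $a\in\R^d$, we want an estimate $\widehat x$ with
\begin{equation}
  |a^\top(\widehat x-x^\star)|
  \leq\frac{\epsilon}{\sqrt d}\,\|a\|_2\,\|Ax^\star-b\|_2\,\|A^\dagger\|_{\op}.
  \label{eq:target}
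\end{equation}

\begin{definition}[Regular sketch]
\label{def:regular}
Let $\beta\geq1$. A distribution over $S\in\R^{m\times n}$ is
\emph{$\beta$-regular} if:
\begin{itemize}
\item[(a)] $\E[S^\top S]=I_n$, and all fixed $g,h\in\R^n$ satisfy
$\E[(g^\top(S^\top S-I_n)h)^2]\leq\frac{\beta^2}{m}\|g\|_2^2\|h\|_2^2$.
\item[(b)] Whenever $0<\delta<1$ and
$\kappa:=\beta\sqrt{(d+\log(1/\delta))/m}<1$, every fixed $U$ with $d+1$
orthonormal columns satisfies $\|U^\top S^\top SU-I\|\leq\kappa$ with
probability at least $1-\delta$.
\end{itemize}
\end{definition}

Part~(a) consists of the two moment conditions in the coordinate-wise
embedding of Song and Yu~\cite{sy21}. Part~(b) is a subspace embedding with
Gaussian parameters. A \emph{$k$-draw decoder} is any randomized map that
receives $(S_t,S_tA,S_tb)_{t\in[k]}$ for independent draws $S_1,\ldots,S_k$
and returns $\widehat x\in\R^d$. It may depend on the distribution, and its
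running time is unrestricted.

\begin{theorem}[Main result]
\label{thm:main}
For $k\geq1$, put
\[
  \boxed{m_k:=\epsilon^{-2}d+\epsilon^{-2/(k+1)}d^{1+1/(k+1)}.}
\]
\begin{itemize}
\item[(a)] For $0<\delta<1$ and every $\beta$-regular distribution with
$m\geq C\beta^2k\delta^{-1}m_k$, the $k$-draw decoder in Eq.~\eqref{eq:jackknife}
satisfies Eq.~\eqref{eq:target} with probability at least $1-\delta$, for all
fixed $A,b,a$.
\item[(b)] For all $k$, $d$ and $m\geq d$, there is a $C$-regular distribution
with $m$ rows and $n=O(k^2m^2d^3)$ columns that has the following property.
If some $k$-draw decoder satisfies Eq.~\eqref{eq:target} for $a=e_1$ with
probability at least $2/3$ on every input, then
\[
  m\geq2^{-Ck^2\log^2(k+1)}\,m_k .
\]
\end{itemize}
\end{theorem}

For fixed $k,\beta,\delta$, the two parts match up to a constant factor in
both $d$ and $\epsilon$. For constant $\epsilon$, they also show that reaching
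$d\operatorname{polylog}(d)$ rows takes at least $(\log d)^{1/3-o(1)}$ draws
and at most $O(\log d/\log\log d)$. With a few more draws we obtain all
coordinates at once. The abbreviation OSE is recalled in
Definition~\ref{def:embeddings}.

\begin{theorem}[Logarithmically many draws]
\label{thm:median}
There is a universal constant $\gamma>0$ with the following property. Let
$0<\delta<1$, and let $k\geq\log_2(3d/\delta)$ be even. Let $S_0,\ldots,S_k$ be
independent sketches such that $S_0$ is a $(\gamma,\delta/3,d)$-OSE and, for
all $0\leq t\leq k$ and all fixed $g,h$,
\begin{equation}
  \E[(g^\top(S_t^\top S_t-I_n)h)^2]
  \leq\frac{\gamma^2\epsilon^2}{d}\|g\|_2^2\|h\|_2^2 .
  \label{eq:moment}
\end{equation}
Then, for all fixed $A,b$, with probability at least $1-\delta$, the decoder
of Section~\ref{sec:median} satisfies Eq.~\eqref{eq:target} for all of
$a=e_1,\ldots,e_d$.
\end{theorem}

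Every family with variance $O(1/m)$ meets Eq.~\eqref{eq:moment} with
$O(\epsilon^{-2}d)$ rows. Theorem~\ref{thm:median} therefore extends the row
count $O(\epsilon^{-2}d\log(d/\delta))$ of~\cite{sz26} from one sketch to all
such families, at the price of a decoder other than sketch-and-solve.

The closest earlier work is~\cite{sz26}. Besides the counterexample, it
extracts from~\cite{psw17} the row count $\epsilon^{-2}d+\epsilon^{-1}d^{3/2}$
up to logarithms, which is the case $k=1$ of Theorem~\ref{thm:main}(a). Our
decoder for larger $k$ is the higher-order jackknife~\cite{q56,sgo71}. Its
analysis follows the pattern of Koltchinskii~\cite{k22} and Koltchinskii and
Li~\cite{kl23}, who obtain errors of the form $m^{-1/2}+(d/m)^{s/2}$ for
functionals of smoothness $s$. In sketching, Liu and Sch\"afer~\cite{ls26}
bound the bias of higher-order corrections for ridge regression, and the
correction for $k=2$ is the antithetic difference of~\cite{hgn26}.
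Theorem~\ref{thm:median} combines iteration with fresh sketches, as
in~\cite{pw16}, with the median of~\cite{ccfc02}, taken here over dependent
iterates.

Our main contribution is Theorem~\ref{thm:main}(b). We know of no earlier
result that separates an unrestricted decoder for such sketches from the
Gaussian rate, even for $k=1$. The regression coefficient is an analytic
function of the Gram matrix, so the obstruction is the number of draws and not
a lack of smoothness. Two ingredients are borrowed: priors with matching
moments~\cite{lns99}, and the averaging property of Pauli matrices behind the
quantum one-time pad~\cite{amtw00}.

Like CountSketch, our hard sketch has only Chebyshev tails for inner products.
The exponent is unchanged if we demand the Gaussian error bound at failure
probability $d^{-o(1)}$ (Remark~\ref{rem:tails}). For $k=1$, it is unchanged
under Gaussian tails at every failure probability
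(Proposition~\ref{prop:one_draw}). We do not know the tradeoff for $k\geq2$
under this last assumption.

\paragraph{Roadmap.}
Section~\ref{sec:gap} recalls the dependency and shows that no decoder removes
it from a single draw. Section~\ref{sec:transform} defines the Pauli-masked
transform and proves that it is regular. Section~\ref{sec:core} proves the
core lemma, which limits what $k$ draws reveal. Section~\ref{sec:consequences}
derives the lower bound, analyzes the two decoders, and bounds the running
time.

\section*{AI Disclosure}

This paper and its proofs were produced by an AI system (Claude).

\section{The Gap in Prior Work Survives Every Decoder}
\label{sec:gap}

\subsection{The Dependency}
\label{sec:notation}

\begin{definition}[Subspace and coordinate-wise embeddings,~\cite{sar06,syyz23}]
\label{def:embeddings}
A random $S\in\R^{m\times n}$ is a $(\kappa,\delta,d)$-\emph{oblivious subspace
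embedding} (OSE) if $\Pr[\|U^\top S^\top SU-I_d\|>\kappa]\leq\delta$ for each
fixed $U$ with $d$ orthonormal columns. It is a
$(\beta,\delta,n)$-\emph{oblivious coordinate-wise embedding} (OCE) if
$\Pr[|g^\top(S^\top S-I_n)h|>\beta/\sqrt m]\leq\delta$ for each fixed pair of
unit vectors $g,h$.
\end{definition}

We write $\eta:=\epsilon/\sqrt d$. Given a thin singular value decomposition
$A=U\Sigma V^\top$, we put
\[
  r:=b-Ax^\star,\qquad c:=\Sigma^{-1}V^\top a,\qquad
  E_t:=U^\top S_t^\top S_tU-I_d,\qquad h_t:=U^\top S_t^\top S_tr .
\]
Then $U^\top r=0$ and $\|c\|_2\leq\|a\|_2\|A^\dagger\|_{\op}$. Sketch-and-solve
with $S_t$ has error $c^\top(I+E_t)^{-1}h_t$ in the direction $a$. An OCE
bounds $v^\top h_t$ only when $v$ is independent of $S_t$, and this fails for
$v=(I+E_t)^{-1}c$~\cite{sz26}.

\subsection{A Bound That Holds for Every Sketch}

The term $\epsilon^{-2}d$ in $m_k$ comes from a standard two-point argument. We
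include it because we need it for arbitrary decoders.

\begin{lemma}[Noise floor]
\label{lem:floor}
Consider any distribution over $\R^{m\times n}$ with $n\geq4\cdot10^4km$. If a
$k$-draw decoder satisfies Eq.~\eqref{eq:target} for $a=e_1$ with probability
at least $2/3$ on every input, then $\eta\geq1/(200\sqrt{km})$.
\end{lemma}

\begin{proof}
Draw independently a uniform $A$ with orthonormal columns, a uniform sign $s$,
and $g\sim\mathcal N(0,I_n/n)$. Put $\tau:=1/(10\sqrt{km})$ and
$b:=s\tau Ae_1+g$. Let $P$ project onto the span of the rows of all $k$ draws.
The view of the decoder is a function of the draws, $A$ and $Pb$. Given the
draws and $A$, the two possible laws $\mathcal N(\pm\tau PAe_1,P/n)$ of $Pb$
are within total variation distance $\tau\sqrt n\|PAe_1\|_2$. The mean of this
distance is at most $\tau\sqrt{km}=0.1$. Hence $s$ cannot be guessed with
probability above $0.55$.

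We have $x_1^\star=s\tau+(Ae_1)^\top g$, $\|r\|_2\leq\|g\|_2$ and
$\|A^\dagger\|_{\op}=1$. By Markov's inequality, each of
$|(Ae_1)^\top g|\leq\tau/2$ and $\|g\|_2\leq10$ fails with probability at most
$0.01$. If $10\eta<\tau/2$, then $\widehat x_1$ has the sign $s$ with
probability at least $2/3-0.02>0.55$, which is impossible.
\end{proof}

\subsection{Why One Draw Fails Even with Gaussian Tails}

Suppose that two machines each compress their share of the input with a random
orthogonal projection, and that the results are added. This sketch already
destroys the information in question.

\begin{proposition}[Two orthogonal blocks]
\label{prop:one_draw}
Let $m\geq d\geq2$. Let $O_1,O_2$ be the first $m$ rows of two independent Haar
matrices in $SO(2m)$, and put $S:=\sqrt2\,[O_1,O_2]$. Then $S$ is $C$-regular,
and it is a $(C\sqrt{\log(2/\delta)},\delta,4m)$-OCE for every $0<\delta<1$.
If $\epsilon\geq d^{-1/2}$ and $m\leq c_0\epsilon^{-1}d^{3/2}$, then no
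one-draw decoder satisfies Eq.~\eqref{eq:target} for $a=e_1$ with probability
$2/3$ on every input.
\end{proposition}

\begin{proof}
We have $\E[S^\top S]=I$ and $\|S\|\leq2$. For unit vectors $g,h$, the function
$\langle Sg,Sh\rangle$ is thus $4\sqrt2$-Lipschitz in the pair of Haar
matrices, in the Frobenius norm. An $\ell$-Lipschitz function on $SO(2m)^2$
deviates from its mean by $t$ with probability at most
$2e^{-c_0mt^2/\ell^2}$~\cite[Theorem~5.17]{m19}. This gives the OCE bound and
the variance bound. A union bound over a $1/4$-net of size $9^{d+1}$ gives
Definition~\ref{def:regular}(b).

Let $g_1,g_2\in\R^{2m}$ and $Y\in\R^{2m\times(d-1)}$ be standard Gaussian and
let $s$ be a uniform sign, all independent. Take
\[
  A:=\begin{bmatrix}g_1&Y\\g_2&0\end{bmatrix},\qquad
  b:=s\begin{bmatrix}g_1\\-g_2\end{bmatrix}.
\]
Given $S$, the arrays $O_1Y$, $O_1g_1$ and $O_2g_2$ are independent and
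standard Gaussian. Exchanging the last two preserves their law, fixes $SA$,
and negates $Sb$. Therefore $(S,SA,Sb)$ is independent of $s$.

Let $X_1$ be the squared distance from $g_1$ to the range of $Y$, and let
$X_2:=\|g_2\|_2^2$. These are independent chi-square variables with $2m-d+1$
and $2m$ degrees of freedom. Eliminating the last $d-1$ unknowns gives
\[
  x_1^\star=-s\,\frac{X_2-X_1}{X_1+X_2}.
\]
Our assumptions imply $1/c_0\leq d\leq m\leq c_0d^2$. For small $c_0$, each of
the bounds
\[
  X_2-X_1\geq d/2,\qquad X_1+X_2\leq\|b\|_2^2\leq8m,\qquad
  \sigma_{\min}(A)\geq\sqrt m/4
\]
therefore fails with probability at most $0.01$. The first two follow from
Chebyshev's inequality. The third follows from
$\Pr[\sigma_{\min}([g_1,Y])<\sqrt{2m}-\sqrt d-t]\leq
e^{-t^2/2}$~\cite[Theorem~II.13]{ds01}. When all three hold, we have
$-sx_1^\star\geq d/(16m)$, while the right side of Eq.~\eqref{eq:target} is at
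most $12\eta<d/(16m)$. A successful decoder would thus guess $s$ with
probability at least $2/3-0.03>1/2$, contradicting independence.
\end{proof}

\section{The Pauli-Masked Gaussian Transform}
\label{sec:transform}

Against $k$ draws we need a different construction. Put
\[
  q:=\lceil\log_2(k+1)\rceil,\qquad K:=2^q,\qquad J:=5\cdot2^{k^2q^2}.
\]
In this section and the next we assume $m\geq d\geq2^kJ$. Let $N=2^\nu$ be the
largest power of two with $d_0:=2^kJN\leq d$, and put
\[
  \rho:=(2^{-q^2}N/m)^{1/2}\leq\sqrt{d/m}\leq1 .
\]

Index the standard basis of $\R^N$ by $\F_2^\nu$. For $u,v\in\F_2^\nu$, the real
Pauli matrix $W_{u,v}$ is given by $W_{u,v}e_x:=(-1)^{\langle v,x\rangle}e_{x+u}$.
These $N^2$ orthogonal matrices form an orthogonal basis of $\R^{N\times N}$
for the Frobenius inner product, and
\begin{equation}
  W_{u,v}W_{u',v'}=(-1)^{\langle v,u'\rangle}W_{u+u',v+v'}.
  \label{eq:pauli}
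\end{equation}
Call a list of pairs $(u_i,v_i)_{i\in[\ell]}$ \emph{aligned} if
$\langle u_i,v_{i'}\rangle=0$ for all $i,i'\in[\ell]$. By Eq.~\eqref{eq:pauli},
the matrices of an aligned list are commuting symmetric involutions. Given the
$u_i$, each $v_{i'}$ must satisfy at most $\ell$ homogeneous linear equations.
Hence
\begin{equation}
  \Pr[\text{a uniform list of $\ell$ pairs is aligned}]\geq2^{-\ell^2}.
  \label{eq:aligned}
\end{equation}

\begin{definition}[Pauli partition]
\label{def:partition}
Draw a uniform aligned list of $q$ pairs and independent uniform signs
$s_1,\ldots,s_q$, and put $P_i:=s_iW_{u_i,v_i}$. The $K$ matrices
$\prod_{i=1}^q\frac12(I+y_iP_i)$, for $y\in\{\pm1\}^q$, are mutually orthogonal
projectors that sum to $I_N$. Call them $\Pi_1,\ldots,\Pi_K$, using a fixed
order on $\{\pm1\}^q$. For a string $z\in\{0,1\}^{k+1}$ with $|z|$ ones, define
\[
  Z(z):=\sum_{i=1}^{k+1}z_i\Pi_i,\qquad p(z):=|z|/K .
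\]
\end{definition}

We set $z_i:=0$ for $k+1<i\leq K$. Then $Z(z)$ acts on the range of $\Pi_i$ as
the scalar $z_i$, which is the sense in which it reads a bit.

\begin{definition}[Pauli-masked Gaussian sketch]
\label{def:sketch}
Put $n_0:=2d_0+d$, $L:=10^5(kmn_0)^2$ and $n:=n_0L$. Split the first $2d_0$
coordinates of $\R^{n_0}$ into blocks of size $N$, indexed by
$(j,z)\in[J]\times\{0,1\}^{k+1}$. The sketch uses the following independent
objects:
\begin{itemize}
\item for each $j\in[J]$, a Pauli partition, with associated projectors $Z_j(z)$;
\item a matrix $G\in\R^{m\times n}$ with independent $\mathcal N(0,1/m)$ entries.
\end{itemize}
The mask and the sketch are
\[
  M:=\Big(\bigoplus_{j,z}\frac{I_N+\rho Z_j(z)}{1+\rho p(z)}\Big)\oplus I_d,
  \qquad
  \boxed{S:=G\,(M^{1/2}\otimes I_L).}
\]
\end{definition}

We mark the objects belonging to the $t$-th draw with a subscript $t$. The
lower bound has three stages.

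\paragraph{Stage 1: the coefficient depends on a parity.}
For each $j$, the input occupies either the blocks $(j,z)$ with $|z|$ even or
those with $|z|$ odd. The coefficient $x_1^\star$ is close to the average of
$1/(2+\rho p(z))$ over the occupied blocks. Switching one parity changes this
average by a finite difference of order $k+1$, whose size is about
$\rho^{k+1}$ (Lemma~\ref{lem:coefficient}).

\paragraph{Stage 2: commuting draws hide the parity.}
For some $j$, the partitions of all $k$ draws commute. On each joint
eigenspace, one of the $k+1$ bits is then never read. Flipping that bit shows
that the masked Gram matrices for the two parities differ by one common
rotation (Lemma~\ref{lem:parity}). A random rotation of the input absorbs it.

\paragraph{Stage 3: the sketching matrices do not help.}
We tensor the input with a secret vector $w\in\R^L$. Each $G_t$ then acts like
a fresh Gaussian matrix that the decoder has never seen, so the decoder learns
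about the input only through its masked Gram matrices (Lemma~\ref{lem:core}).

\subsection{The Transform Is Regular}

\begin{claim}[A Pauli partition is nearly invisible]
\label{clm:variance}
For each $z$ and each fixed $X\in\R^{N\times N}$,
\[
  \E[Z(z)]=p(z)I_N,\qquad
  \E[\langle Z(z)-p(z)I_N,X\rangle^2]\leq\frac{2^{q^2}}{N}\|X\|_F^2 .
\]
\end{claim}

\begin{proof}
View $(z_i)_{i\in[K]}$ as a function $f:\{\pm1\}^q\to\{0,1\}$. Its Fourier
coefficients satisfy $\widehat f(\emptyset)=p(z)$ and
$\sum_T\widehat f(T)^2\leq1$. For $T\subseteq[q]$, put $s_T:=\prod_{i\in T}s_i$,
$u_T:=\sum_{i\in T}u_i$ and $v_T:=\sum_{i\in T}v_i$. Expanding the projectors
and using Eq.~\eqref{eq:pauli}, we get
$Z(z)=\sum_T\widehat f(T)s_TW_{u_T,v_T}$. Averaging over the signs gives the
mean. For the second moment,
\[
  \E[\langle Z(z)-p(z)I_N,X\rangle^2]
  =\sum_{T\neq\emptyset}\widehat f(T)^2\,\E[\langle W_{u_T,v_T},X\rangle^2]
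  \leq\frac{2^{q^2}}{N^2}\sum_{u,v}\langle W_{u,v},X\rangle^2
  =\frac{2^{q^2}}{N}\|X\|_F^2 .
\]
The first step uses the orthonormality of the $s_T$. The second step holds
because $(u_T,v_T)$ is uniform for a uniform list, and conditioning on
alignment multiplies probabilities by at most $2^{q^2}$ by
Eq.~\eqref{eq:aligned}. The last step is Parseval's identity with
$\|W_{u,v}\|_F^2=N$.
\end{proof}

\begin{proposition}
\label{prop:regular}
The sketch of Definition~\ref{def:sketch} is $C$-regular, where $C$ does not
depend on $k$.
\end{proposition}

\begin{proof}
Put $\overline M:=M\otimes I_L$. The block $(j,z)$ of $M-I$ is
$\rho(Z_j(z)-p(z)I_N)/(1+\rho p(z))$, so $\E[\overline M]=I$ and
$\|\overline M-I\|\leq\rho\leq1$. Since $\E[S^\top S\,|\,M]=\overline M$, the
sketch is unbiased.

View unit vectors $g,h\in\R^n$ as $n_0\times L$ matrices with row blocks
$g_{j,z}$ and $h_{j,z}$. Then
\begin{align*}
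  \|g^\top(\overline M-I)h\|_{L^2}
  &\leq\rho\sum_{j,z}\big\|\langle Z_j(z)-p(z)I_N,\,g_{j,z}h_{j,z}^\top\rangle\big\|_{L^2}\\
  &\leq\frac1{\sqrt m}\sum_{j,z}\|g_{j,z}\|_F\|h_{j,z}\|_F
  \leq\frac1{\sqrt m}.
\end{align*}
The first step is the triangle inequality, the second step uses
Claim~\ref{clm:variance} and the value of $\rho$, and the last step is
Cauchy--Schwarz. For fixed $x,y$, the variance of $\langle Gx,Gy\rangle$ is at
most $2\|x\|_2^2\|y\|_2^2/m$. Since $\|\overline M\|\leq2$, the variance of
$\langle Sg,Sh\rangle$ given $M$ is at most $8/m$. The total variance is thus
at most $9/m$, which proves Definition~\ref{def:regular}(a).

For part~(b), let $\lambda:=\sqrt{(d+\log(1/\delta))/m}<1$ and condition on
$M$. With probability $1-\delta$, the matrix $G$ preserves all squared norms in
the range of $\overline M^{1/2}U$ up to a factor
$1\pm C\lambda$~\cite[Theorem~4.6.1]{v18}. On this event,
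$\|U^\top S^\top SU-I\|\leq2C\lambda+\rho\leq(2C+1)\lambda$.
\end{proof}

\section{Proof of the Core Lemma}
\label{sec:core}

\subsection{The Hard Inputs}
\label{sec:inputs}

Independently of each other and of the sketches, draw a uniform
$\theta\in\{0,1\}^J$, a Haar matrix $R\in O(d_0)$, and
$w\sim\mathcal N(0,I_L/L)$. Call the block $(j,z)$ \emph{occupied} if
$|z|\equiv\theta_j\pmod2$. The occupied blocks contain $d_0$ coordinates, and
we let $Q_\theta\in\R^{2d_0\times d_0}$ list the corresponding standard basis
vectors. With $D:=\bigoplus_{j,z}(1+\rho p(z))I_N$, define
\[
  A_0:=\begin{bmatrix}D^{1/2}Q_\theta R&0\\ I_{d_0}&0\\0&I_{d-d_0}\end{bmatrix},
  \qquad
  b_0:=\begin{bmatrix}0\\e_1\\0\end{bmatrix},
  \qquad
  A:=A_0\otimes w,\qquad b:=b_0\otimes w .
\]
Almost surely $A$ has full column rank. Since
$\|A^\dagger\|_{\op}\leq1/\|w\|_2$ and $\|r\|_2\leq\|b\|_2=\|w\|_2$, we have
\begin{equation}
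  \|Ax^\star-b\|_2\,\|A^\dagger\|_{\op}\leq1 .
  \label{eq:scale}
\end{equation}

\begin{lemma}[The coefficient depends on each parity]
\label{lem:coefficient}
Let $\mu(\theta)$ be the average of $1/(2+\rho p(z))$ over the occupied blocks,
and put $\Delta:=J^{-1}(\rho/50)^{k+1}$.
\begin{itemize}
\item[(a)] $\Pr[|x_1^\star-\mu(\theta)|>4/\sqrt{km}]\leq0.01$.
\item[(b)] If $\theta$ and $\theta'$ differ in exactly one position, then
$|\mu(\theta)-\mu(\theta')|\geq\Delta$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Proof of (a).} Condition on $\theta$. The normal equations give
$x_1^\star=u^\top Fu$, where $u:=Re_1$ is uniform on the unit sphere and
$F:=(I+Q_\theta^\top DQ_\theta)^{-1}$. The matrix $F$ is diagonal. Its entries
lie in $[1/2-\rho/4,1/2]$ and have average $\mu(\theta)$. Hence
\[
  \E[(x_1^\star-\mu(\theta))^2]
  =\frac{2\|F-\mu(\theta)I\|_F^2}{d_0(d_0+2)}
  \leq\frac{\rho^2}{8d_0}\leq\frac1{8km}.
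\]
The first step is the second moment of a traceless quadratic form on the
sphere, the second step uses the range of the entries, and the last step uses
$\rho^2\leq N/m$ and $d_0\geq kN$. Chebyshev's inequality gives~(a).

{\bf Proof of (b).} With $\alpha:=\rho/K$, we have
\[
  2^kJ\,|\mu(\theta)-\mu(\theta')|
  =\Big|\sum_{i=0}^{k+1}\binom{k+1}{i}\frac{(-1)^i}{2+\alpha i}\Big|
  =\frac{(k+1)!\,\alpha^{k+1}}{\prod_{i=0}^{k+1}(2+\alpha i)}
  \geq\frac1{3^{k+2}}\Big(\frac{\rho}{2e}\Big)^{k+1}.
\]
The first step groups the strings by $|z|$, and the second step is a partial
fraction expansion. The last step uses $\alpha(k+1)\leq1$, $K\leq2(k+1)$ and
$(k+1)!\geq((k+1)/e)^{k+1}$. Now~(b) follows from $2^k3^{k+2}\leq9^{k+1}$ and
$18e<50$.
\end{proof}

\subsection{Commuting Draws Hide a Parity}

Put $Z_t^\theta:=Q_\theta^\top\big(\bigoplus_{j,z}Z_{t,j}(z)\big)Q_\theta$. The
factor $D$ in the input cancels the denominators in the mask, so
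\begin{equation}
  A_0^\top M_tA_0=(2I_{d_0}+\rho R^\top Z_t^\theta R)\oplus I_{d-d_0},\qquad
  A_0^\top M_tb_0=e_1,\qquad b_0^\top M_tb_0=1 .
  \label{eq:gram}
\end{equation}
Call an index $j\in[J]$ \emph{commuting} if the $kq$ pairs that define the
$j$-th partitions of the $k$ draws together form an aligned list.

\begin{lemma}[The unread bit]
\label{lem:parity}
With probability at least $0.99$, some index is commuting. If $j$ is commuting
and $\theta'$ is obtained from $\theta$ by flipping position $j$, then there is
an orthogonal matrix $O$, depending only on $j$, $\theta$ and the partitions,
such that
\[
  Z_t^{\theta'}=O^\top Z_t^\theta O\qquad\text{for every }t\in[k].
\]
\end{lemma}

\begin{proof}
If the combined list is aligned, then so is each of its $k$ sublists.
Conditioning on the sublists being aligned can therefore only raise the
probability in Eq.~\eqref{eq:aligned}. Each index is thus commuting with
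probability at least $2^{-k^2q^2}$, independently of the others. The
probability that none is commuting is at most $e^{-5}<0.01$.

Let $j$ be commuting, and let $\Pi_{t,1},\ldots,\Pi_{t,K}$ be the $j$-th
partition of draw $t$. All of these projectors commute. Hence $\R^N$ is the
orthogonal sum of the spaces
\[
  \mathcal V_{\mathbf i}:=\operatorname{range}(\Pi_{1,i_1}\cdots\Pi_{k,i_k}),
  \qquad \mathbf i=(i_1,\ldots,i_k)\in[K]^k,
\]
some of which may be zero. On the copy of $\mathcal V_{\mathbf i}$ in block
$(j,z)$, the matrix $Z_{t,j}(z)$ acts as the scalar $z_{i_t}$.

For each $\mathbf i$, choose a position
$\ell(\mathbf i)\in[k+1]\setminus\{i_1,\ldots,i_k\}$. Define an orthogonal
involution of $\R^{2d_0}$ as follows. It sends the copy of
$\mathcal V_{\mathbf i}$ in block $(j,z)$ identically onto its copy in block
$(j,z')$, where $z'$ is $z$ with bit $\ell(\mathbf i)$ flipped. It fixes all
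blocks whose first index is not $j$. Since $z'_{i_t}=z_{i_t}$ for every $t$,
this map commutes with each matrix $\bigoplus_{j',z}Z_{t,j'}(z)$. Since $z$ and
$z'$ have opposite parities, it carries the range of $Q_{\theta'}$ onto the
range of $Q_\theta$. We take $O$ to be its matrix between these two ranges.
\end{proof}

\subsection{The Core Lemma}

\begin{lemma}[Core lemma for $k$ draws]
\label{lem:core}
For the sketch of Definition~\ref{def:sketch} and the random input of
Section~\ref{sec:inputs}, every $k$-draw decoder satisfies
\[
  \Pr\Big[|\widehat x_1-x_1^\star|<\frac\Delta2-\frac4{\sqrt{km}}\Big]\leq0.53 .
\]
\end{lemma}

\begin{proof}
Put $\widetilde G_t:=G_t(I_{n_0}\otimes w)\in\R^{m\times n_0}$, so that
\[
  S_t[A,b]=\widetilde G_tM_t^{1/2}[A_0,b_0].
\]
We first replace the matrices $\widetilde G_t$ by fresh ones. Let
$\Lambda:=kmn_0$. The entries of $\widetilde G_1,\ldots,\widetilde G_k$ form
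the vector $m^{-1/2}\Xi w$, where the standard Gaussian matrix
$\Xi\in\R^{\Lambda\times L}$ is a rearrangement of the entries of
$\sqrt m\,G_1,\ldots,\sqrt m\,G_k$. Given $\Xi$, we have
$\Xi w\sim\mathcal N(0,\Xi\Xi^\top/L)$. For positive definite $X$, the total
variation distance between $\mathcal N(0,X)$ and $\mathcal N(0,I)$ is at most
$\frac32\|X-I\|_F$~\cite[Theorem~1.1]{dmr18}. Here
\[
  \frac32\,\E\big[\|\Xi\Xi^\top/L-I_\Lambda\|_F\big]
  \leq\frac32\sqrt{\frac{\Lambda(\Lambda+1)}{L}}\leq0.01 .
\]
The first step holds because the entries of $\Xi\Xi^\top/L$ have variance $2/L$
on the diagonal and $1/L$ off it, and the last step uses $L=10^5\Lambda^2$.

Consider the \emph{ideal experiment}, in which the matrices $\widetilde G_t$
have independent $\mathcal N(0,1/m)$ entries and are independent of everything
else. In both experiments, $(G_t,\widetilde G_t)_{t\in[k]}$ is independent of
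$\theta$, $R$ and the partitions. The two laws of $(\theta,\widehat x)$ are
therefore within total variation distance $0.01$.

In the ideal experiment, condition on all partitions and on $G_1,\ldots,G_k$.
This fixes $S_1,\ldots,S_k$ and leaves $\theta$ uniform. Suppose that a
commuting index exists, and pair each $\theta$ with the string $\theta'$
obtained by flipping the first such index. Given $\theta$ and $R$, the matrices
$\widetilde G_tM_t^{1/2}[A_0,b_0]$ have independent centered Gaussian rows. By
Eq.~\eqref{eq:gram}, their joint law depends on $(\theta,R)$ only through
$(R^\top Z_t^\theta R)_{t\in[k]}$. Lemma~\ref{lem:parity} gives
\[
  R^\top Z_t^{\theta'}R=(OR)^\top Z_t^\theta(OR)\qquad\text{for every }t\in[k],
\]
and $OR$ is again Haar. Hence $\widehat x$ has the same law under $\theta$ and
under $\theta'$. By Lemma~\ref{lem:coefficient}(b), the open intervals of
radius $\Delta/2$ around $\mu(\theta)$ and $\mu(\theta')$ are disjoint.
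Averaging over the pairs, we find that
$|\widehat x_1-\mu(\theta)|<\Delta/2$ has conditional probability at most
$1/2$.

It remains to add $0.01$ three times: for the absence of a commuting index,
for the return to the real experiment, and for the event in
Lemma~\ref{lem:coefficient}(a).
\end{proof}

\section{Regression Consequences and Running Time}
\label{sec:consequences}

\subsection{The Lower Bound on the Row Count}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Note that $m_k=\eta^{-2}+d\,\eta^{-2/(k+1)}$. If $d<2^kJ$, we use a Gaussian
sketch with $n=4\cdot10^4km$. In this case $m_k\leq2^kJ\eta^{-2}$, and
Lemma~\ref{lem:floor} gives the claim.

Otherwise we use Definition~\ref{def:sketch}, which is $C$-regular by
Proposition~\ref{prop:regular}. Lemma~\ref{lem:floor} applies and gives
$m\geq\eta^{-2}/(4\cdot10^4k)$. By Eq.~\eqref{eq:scale}, a successful decoder
has $|\widehat x_1-x_1^\star|\leq\eta$ with probability at least $2/3$ on the
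random input. Consequently,
\[
  \frac1{2J}\Big(\frac\rho{50}\Big)^{k+1}\leq\eta+\frac4{\sqrt{km}}\leq801\eta,
\]
where the first step is Lemma~\ref{lem:core} and the second step is
Lemma~\ref{lem:floor}. Thus $\rho^2\leq CJ\eta^{2/(k+1)}$. Substituting
$\rho^2=2^{-q^2}N/m$ and $N>d/(2^{k+1}J)$, we obtain
\[
  m\geq\frac{d\,\eta^{-2/(k+1)}}{C\,2^{q^2+k+1}J^2}.
\]
The denominator is $2^{O(k^2\log^2(k+1))}$. The two bounds on $m$ together
prove the theorem.
\end{proof}

\begin{remark}[Smaller failure probabilities]
\label{rem:tails}
Let $e^{-m}\leq\delta_0<1/2$ and replace $\rho$ by $\sqrt{\delta_0}\,\rho$. The
mask now contributes variance at most $\delta_0/m$ to an inner product of unit
vectors. Chebyshev's inequality for the mask and Bernstein's inequality for
$G$ show that $S$ is a $(C\sqrt{\log(2/\delta_0)},2\delta_0,n)$-OCE. The proofs
above still apply, and the lower bound is multiplied by $\delta_0$.
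\end{remark}

\subsection{The Jackknife Decoder}

For a nonempty $T\subseteq[k]$, let $\widehat x_T$ minimize
$\sum_{t\in T}\|S_t(Ax-b)\|_2^2$. The decoder returns
\begin{equation}
  \boxed{\widehat x:=\sum_{\emptyset\neq T\subseteq[k]}
  \frac{(-1)^{k-|T|}\,|T|^k}{k!}\,\widehat x_T .}
  \label{eq:jackknife}
\end{equation}
For $k=1$ this is sketch-and-solve, and for $k=2$ it is
$2\widehat x_{\{1,2\}}-\frac12(\widehat x_{\{1\}}+\widehat x_{\{2\}})$. The
weights cancel every error term of order at most $k$ that uses some draw
twice.

\begin{lemma}[Jackknife error]
\label{lem:jackknife}
Let $S_1,\ldots,S_k$ be independent, and let each be a
$(\kappa,\delta,d+1)$-OSE with $\kappa\leq1/2$ and a $(\beta,\delta,n)$-OCE.
For fixed $A,b,a$, with probability at least $1-2k\delta$,
\[
  |a^\top(\widehat x-x^\star)|
  \leq\Big(\frac{2\beta}{\sqrt m}+2(2e)^k\kappa^{k+1}\Big)\|c\|_2\|r\|_2 .
\]
\end{lemma}

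\begin{proof}
Apply the OSE property to a $(d+1)$-dimensional space containing $r$ and the
range of $U$. Outside an event of probability $k\delta$, we have
$\|E_t\|\leq\kappa$ and $\|h_t\|_2\leq\kappa\|r\|_2$ for all $t$. Let $E_T$ and
$h_T$ be the averages of $E_t$ and $h_t$ over $t\in T$. Then
\[
  a^\top(\widehat x_T-x^\star)=c^\top(I+E_T)^{-1}h_T
  =\sum_{\ell=1}^k\frac{(-1)^{\ell-1}}{|T|^\ell}
   \sum_{t_1,\ldots,t_\ell\in T}c^\top E_{t_1}\cdots E_{t_{\ell-1}}h_{t_\ell}+R_T,
\]
where $R_T:=c^\top(I+E_T)^{-1}(-E_T)^kh_T$ satisfies
$|R_T|\leq2\kappa^{k+1}\|c\|_2\|r\|_2$.

The weights in Eq.~\eqref{eq:jackknife} sum to $1$, because the $k$-th finite
difference of $x^k$ is $k!$. Their absolute values sum to at most
$2^kk^k/k!\leq(2e)^k$. The remainders $R_T$ thus account for the second term
in the lemma. Now fix a tuple $(t_1,\ldots,t_\ell)$ whose set of entries is
$B$. Apart from the sign $(-1)^{\ell-1}$, its total coefficient is
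\[
  \frac1{k!}\sum_{B\subseteq T\subseteq[k]}(-1)^{k-|T|}|T|^{k-\ell}
  =\begin{cases}(k-\ell)!/k!&\text{if }|B|=\ell,\\0&\text{if }|B|<\ell,\end{cases}
\]
since the sum is a finite difference of order $k-|B|$ of $x^{k-\ell}$. Only
tuples with distinct entries survive.

Grouping the surviving tuples by their last entry, we write their sum as
$\sum_{t=1}^kv_t^\top h_t$. Here $v_t$ is a polynomial in the matrices $E_s$
with $s\neq t$, applied to $c$. Exactly $(k-1)!/(k-\ell)!$ surviving tuples of
length $\ell$ end in $t$, so on the embedding event
\[
  \|v_t\|_2\leq\frac1k\sum_{\ell=1}^k\kappa^{\ell-1}\|c\|_2\leq\frac2k\|c\|_2 .
\]
The vector $v_t$ is defined whether or not that event occurs, and it is
independent of $S_t$. We may therefore condition on the other draws alone and
apply the OCE property to the orthogonal pair $(Uv_t,r)$. This gives
$|v_t^\top h_t|\leq\beta m^{-1/2}\|v_t\|_2\|r\|_2$ with probability at least
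$1-\delta$. A union bound and a sum over $t$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Put $y:=2k/\delta$. By Chebyshev's inequality, a $\beta$-regular sketch is a
$(\beta\sqrt y,1/y,n)$-OCE. For $m\geq250\beta^2k\delta^{-1}m_k$, we have
\[
  \beta\sqrt{y/m}\leq0.09\,\eta,\qquad
  \kappa:=\beta\sqrt{dy/m}\leq0.09\,\eta^{1/(k+1)} .
\]
Since $d+\log y\leq dy$, the sketch is also a $(\kappa,1/y,d+1)$-OSE.
Lemma~\ref{lem:jackknife} now bounds the error by $\eta\|c\|_2\|r\|_2$ with
probability at least $1-2k/y=1-\delta$.
\end{proof}

\subsection{All Coordinates from Logarithmically Many Draws}
\label{sec:median}

Let $x_0$ be the sketch-and-solve solution for $S_0$. For $t=1,\ldots,k$, put
\[
  x_t:=x_{t-1}-(A^\top S_0^\top S_0A)^{-1}(S_tA)^\top(S_tAx_{t-1}-S_tb).
\]
The decoder returns a coordinate-wise median of the iterates $x_t$ with
$k/2<t\leq k$. We assume only second moments, so one bad draw can spoil many
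later iterates. The proof shows that the total damage is small with high
probability.

\begin{proof}[Proof of Theorem~\ref{thm:median}]
Put $\Gamma:=e^{20}$, $\gamma:=1/(12\Gamma)$ and $\sigma:=\gamma\eta$. If $r=0$,
all iterates equal $x^\star$ whenever $S_0A$ has full rank, so we may assume
$\|r\|_2=1$. By the OSE property and Markov's inequality, with probability at
least $1-2\delta/3$ we have $\|E_0\|\leq\gamma$ and
$\|h_0\|_2^2\leq3d\sigma^2/\delta$. Fix such an $S_0$. Then $H:=(I+E_0)^{-1}$
has norm at most $2$.

The errors $y_t:=\Sigma V^\top(x_t-x^\star)$ satisfy $y_0=Hh_0$ and
$y_t=B_ty_{t-1}+Hh_t$, where $B_t:=H(E_0-E_t)$. Fix a direction $a$, scaled so
that $\|c\|_2=1$. Unrolling the recursion gives
\begin{equation}
  a^\top(x_t-x^\star)=\sum_{s=0}^tu_{t,s}^\top Hh_s,\qquad
  u_{t,s}:=B_{s+1}^\top\cdots B_t^\top c,\qquad u_{t,t}:=c .
  \label{eq:unroll}
\end{equation}
For $s\geq1$ and every fixed $u$, Eq.~\eqref{eq:moment} and
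$d\sigma^2\leq\gamma^2$ give
\begin{equation}
  \E[(u^\top Hh_s)^2]\leq4\sigma^2\|u\|_2^2,\qquad
  \E[\|B_s^\top u\|_2^2]\leq2(\gamma^2+d\sigma^2)\|Hu\|_2^2\leq16\gamma^2\|u\|_2^2 .
  \label{eq:one_step}
\end{equation}

{\bf The total damage.}
Put $\lambda:=4\Gamma$ and $\zeta:=16\lambda\gamma^2$, so that
$\zeta\Gamma\leq1/2$. For $0\leq s\leq k$, define
\[
  \Phi_s:=\sum_{t=s}^k\lambda^{t-s}\|u_{t,s}\|_2^2\geq1,\qquad
  \Psi_s:=\sum_{t=s}^k\lambda^{t-s}(u_{t,s}^\top Hh_s)^2 .
\]
Let $\xi_0:=1$, and for $s\geq1$ let
\[
  \xi_s:=1+\frac{\Psi_s}{4\sigma^2\Phi_s}+\frac{\Phi_{s-1}-1}{\zeta\Phi_s}\geq1 .
\]
The vectors $u_{t,s}$ depend only on the draws after $S_s$, and
$\Phi_{s-1}-1=\lambda\sum_{t\geq s}\lambda^{t-s}\|B_s^\top u_{t,s}\|_2^2$. Hence
Eq.~\eqref{eq:one_step} gives $\E[\xi_s\,|\,S_{s+1},\ldots,S_k]\leq3$.
Integrating out $S_1,S_2,\ldots$ in this order, we get
$\E[\prod_s\xi_s]\leq3^k$. Therefore $\sum_s\log\xi_s\leq2k$, except with
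probability $(3/e^2)^k\leq2^{-k}\leq\delta/(3d)$.

Assume this bound. Call an interval $\mathcal I\subseteq[k]$ \emph{heavy} if
$\sum_{s\in\mathcal I}\log\xi_s>20|\mathcal I|$, and call $t\in[k]$ \emph{good}
if it lies in no heavy interval. A minimal family of heavy intervals covering
their union covers each point at most twice. So at most $2\cdot2k/20=k/5$
indices are not good, and more than half of the indices in $(k/2,k]$ are good.

{\bf Good iterates are accurate.}
Let $t>k/2$ be good and let $0\leq s\leq t$. Then
\[
  \xi_s\Phi_s\leq\sum_{i=0}^{k-s}\zeta^i\prod_{j=s}^{s+i}\xi_j
  \leq\sum_{i\geq0}\zeta^i\,\Gamma^{t-s+i+1}\leq2\Gamma^{t-s+1}.
\]
The first step iterates $\Phi_{j-1}\leq1+\zeta\xi_j\Phi_j$ and uses $\Phi_k=1$.
The second step extends the product to the interval $[s,t+i]\cap[k]$, which
contains $t$ and so is not heavy. The last step uses $\zeta\Gamma\leq1/2$. For
$1\leq s\leq t$, it follows that
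\[
  (u_{t,s}^\top Hh_s)^2\leq\lambda^{s-t}\Psi_s
  \leq4\sigma^2\lambda^{s-t}\xi_s\Phi_s\leq8\Gamma\sigma^2\,4^{s-t}.
\]
For $s=0$, we use $4^t\geq2^k\geq3d/\delta$ to get
$(u_{t,0}^\top Hh_0)^2\leq4\|h_0\|_2^2\lambda^{-t}\Phi_0\leq8\Gamma\sigma^2$.
By Eq.~\eqref{eq:unroll}, we conclude that
$|a^\top(x_t-x^\star)|\leq3\sqrt{8\Gamma}\,\sigma\leq\eta$.

A median of the values $a^\top x_t$ for $k/2<t\leq k$ therefore has error at
most $\eta$. A union bound over the $d$ coordinate directions adds $\delta/3$
to the failure probability.
\end{proof}

\subsection{Running Time}

\begin{lemma}[An instance with standard sketches]
The guarantee of Theorem~\ref{thm:median} can be obtained from an oblivious
linear sketch with $O(\epsilon^{-2}d\log(d/\delta))$ rows in total. Sketching
and decoding take $\widetilde O(nd+\epsilon^{-2}d^\omega)$ exact arithmetic
operations. Here $d^\omega$ is the cost of multiplying two $d\times d$
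matrices, and $\widetilde O$ hides powers of $\log(nd/(\epsilon\delta))$.
\end{lemma}

\begin{proof}
CountSketch and the SRHT with independently sampled rows both estimate a fixed
inner product of unit vectors without bias and with variance at most $2/m$.
Either can serve as $S_1,\ldots,S_k$, with $m=O(\epsilon^{-2}d)$ and
$k=O(\log(d/\delta))$. For $S_0$, take a normalized stack of
$O(\log(d/\delta))$ independent CountSketch matrices with
$m_0=\Theta(\epsilon^{-2}d\log(d/\delta))$ rows in total. It has variance at
most $2/m_0$, and for suitable constants it is a
$(\gamma,\delta/3,d)$-OSE~\cite{c16}.

Applying all the sketches takes $\widetilde O(nd+\epsilon^{-2}d^2)$ operations.
Forming and inverting $A^\top S_0^\top S_0A$ takes $O(m_0d^{\omega-1})$. Each of
the $k$ iterations consists of matrix--vector products and takes $O(md)$, and
the medians take $O(kd)$.
\end{proof}

\end{document}
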